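\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}

\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Sb}{\bar{\mathcal{S}}}

\begin{document}

\title{The Cost of Adaptive Channel Search in Random Access Communication with Random Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver that does not know the channel can run its decoder under one channel hypothesis, inspect the output, revise the hypothesis and try again. This paper asks how many hypotheses are needed. We assume finite alphabets, long codewords, and random codebooks that are accessed only through subexponentially many calls to a soft-input decoder. For one user, and for $K$ users when the sum rate of every proper subset exceeds its mutual information with the output, the answer is a divergence covering number of the operation region, apart from a boundary case. Adapting to the decoder outputs saves nothing. Decoding whenever the rate constraints hold with margin $\delta$ takes order $\delta^{-(d-1)/2}$ hypotheses in the worst case, where $d=(|\cX|^K-1)(|\cY|-1)\ge 2$. For one user with constant composition codebooks and strictly positive channels, we also find the exact error exponent attainable with $H$ hypotheses. The worst-case penalty has order $H^{-2/(d-1)}$, and a pilot prefix does not improve this order.
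\end{abstract}

\begin{IEEEkeywords}
channel estimation, compound channel, error exponent, mismatched decoding, random access
\end{IEEEkeywords}

\section{Introduction}

In the random access model of \cite{LE}, each user picks a rate on its own, and the receiver either decodes or reports a collision. Since short packets make channel estimation difficult, Wang and Luo \cite{WL} extended the model to a compound channel. Their receiver fixes an operation region of rate and channel pairs in which it intends to decode. To handle an infinite compound set, \cite[Theorem 2]{WL} groups the channels into finitely many classes, so that only finitely many additive metrics have to be evaluated. The number of classes is left as a design parameter. The same paper notes that its error exponent bound suffers from ignorance of the channel, and suggests in a footnote that conventional compound channels behave likewise.

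For one user, an unrestricted receiver attains the random coding exponent without knowing the channel. It can maximize the empirical mutual information \cite{CK}, or merge a growing number of decoders \cite{FL}\cite{EF}. Practical decoders, however, maximize an additive metric. One such metric achieves the capacity of a convex compound set \cite{CN}. In the work closest to ours, Abbe and Zheng \cite{AZ} showed that finitely many suffice for a finite union of ``one-sided'' sets. Abbe and Pulikkoonattu \cite{AP} asked how the rate loss of a fixed family of metrics decreases with its size. Multiple access with one fixed metric was studied in \cite{Lap}. In all of these works the metrics are chosen before decoding starts. Many receivers instead use the output of one decoding attempt to improve the channel estimate for the next \cite{Herzet}. It is therefore natural to ask how many channel hypotheses a receiver needs when it may search adaptively. In particular, can a search through $H$ classes be shortened to about $\log H$ trials?

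Two features separate this question from mismatched decoding. First, a later metric depends on the codebooks and on the transmitted codewords through the earlier outputs, so its error probability cannot be computed by treating it as fixed. Second, the metric may vary from symbol to symbol and need not come from any channel. Our model allows both features, and it allows list outputs and sampled soft outputs.

We show that, for one user and for several users who can only be decoded jointly, adaptive search is no better than trying a list prepared from the empirical distribution of the received symbols. Apart from a boundary case, we find the exact length of the shortest list. For a finite operation region we also find the limiting error probability when fewer hypotheses are allowed. We then determine the worst-case growth of the list as the rates approach the boundary of the rate region. Finally, for one user with constant composition codebooks and strictly positive channels, we obtain the exact error exponent for every number of hypotheses. A penalty of the kind suggested in \cite{WL} does appear for such receivers, and a pilot prefix cannot in general remove it.

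Our achievability proofs combine standard threshold decoding with the convexity argument behind \cite{CN}\cite{AZ}. The power $(d-1)/2$ is familiar from the approximation of convex bodies \cite{Dudley}. The observation that a good code gives no help to an iterative receiver below its threshold was made for matched decoding in \cite{PSS}. Our converse uses a change of measure as in \cite{VH} to reduce an adaptive receiver to $H$ half-spaces that do not depend on the transmitted codewords. It then exchanges symbols between codewords to limit the set of channels that one half-space can handle.

\section{Channel Search in Random Multiple Access over a Compound Channel}

Consider $K$ users with finite input alphabet $\cX$, a finite output alphabet $\cY$, and slots of $N$ symbols. User $k$ has a finite set of positive rates, measured in nats. For each rate $r_k$ it has a class of $\lfloor e^{Nr_k}\rfloor$ codewords, whose symbols are drawn independently from a strictly positive distribution $P_{X|r_k}$. A {\em state} is a pair $(\br,W)$ of a rate vector and a memoryless channel from the compound set. The receiver chooses a closed set $\cR$ of states as its operation region.

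As in \cite{WL}, the receiver must output the transmitted messages and rates when the state is in $\cR$. In any other state it must either output them correctly or report a collision. The system error probability $P_{es}$ is the supremum, over states and messages, of the probability of failing to do so, averaged over the codebooks.

For a user subset $\cS$ with complement $\Sb$, let $r(\cS)=\sum_{k\in\cS}r_k$, and let $r_\Sigma$ be the sum of all rates. Write $P_{\br}=\prod_kP_{X|r_k}$. Under this input distribution, $P_{\br}W$ is the output distribution, $I(W)=I(\bX;Y)$, and $D(W\|U)$ is the conditional divergence between two channels. The {\em margin} of a state is
\begin{equation}
\mu(\br,W)=\min_{\cS\subsetneq\{1,\dots,K\}}\left\{I(\bX_{\Sb};Y|\bX_{\cS})-r(\Sb)\right\}.
\end{equation}
We call a state {\em sum-limited} if
\begin{equation}\label{SumLimited}
I(\bX_{\cD};Y)<r(\cD)\quad\mbox{for every nonempty proper user subset }\cD.
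\end{equation}
By the chain rule, its margin is then $I(W)-r_\Sigma$. Every single-user state is sum-limited. For $K\ge2$, condition (\ref{SumLimited}) says that the rates are too high for any proper subset to be decoded with the other users treated as noise.

The receiver reaches the codebooks only by calling a decoder. In one {\em call} it specifies a rate vector $\br$, functions $q_1,\dots,q_N:\cX^K\to\mathbb{R}$, and a real bias $b(\bw)$ for each message vector. The decoder returns the message vector that maximizes
\begin{equation}\label{Call}
b(\bw)+q(\bx_{(\bw,\br)}),\qquad\mbox{where } q(\bx)=\sum_{i=1}^Nq_i(\bx_i),
\end{equation}
together with its codewords $\bx_{(\bw,\br)}$. Ties are broken in a fixed order. We call $(\br,q)$ a {\em table}. For example, the hypothesis that the channel is $U$ gives the table $q_i(\cdot)=\log U(y_i|\cdot)$.

An {\em $H$-table receiver} makes at most $T=e^{o(N)}$ calls, which use at most $H$ distinct tables with $q\ne0$. Here $H$ is fixed as $N\to\infty$. Each call, and the final decision, may depend arbitrarily on the received sequence $\by$, on private randomness, and on all earlier answers. Note that one table can be used in many ways. Large negative biases on earlier answers produce a list. Independent Gumbel biases produce samples from the posterior distribution proportional to $e^{q}$, and hence soft outputs of any inverse polynomial accuracy. Calls with $q=0$ look up codewords.

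We say that a pair $(\br,U)$, with $U$ a strictly positive channel, {\em covers} the state $(\br,W)$ if
\begin{equation}\label{Cover}
D(W\|U)<\mu(\br,W).
\end{equation}
It {\em weakly covers} the state if (\ref{Cover}) holds with ``$\le$'', and here $U$ may have zeros. For a distribution $\nu$ on $\cY$, let $\cR_\nu$ be the set of states in $\cR$ with $P_{\br}W=\nu$. Define $\chi(\cR)$ as the least $H$ such that each $\cR_\nu$ can be covered by $H$ pairs. Define $\chi^-(\cR)$ in the same way using weak covering. For a finitely supported distribution $\pi$ on $\cR_\nu$, let $p_H(\pi)$ be the largest mass that $H$ pairs can weakly cover.

\begin{theorem}\label{ThCount}
Let $\cR$ be a closed operation region.

(a) If $H\ge\chi(\cR)$, there is an $H$-table receiver whose $P_{es}$ decreases exponentially in $N$. It makes at most $H$ calls, under channel hypotheses that depend only on the type of $\by$.

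(b) Assume that all states in $\cR$ are sum-limited. Fix an $H$-table receiver, a user $k$, and a finitely supported distribution $\pi$ on some $\cR_\nu$. If the state is drawn from $\pi$ and the messages are uniform, the message and rate of user $k$ are recovered with probability at most $p_H(\pi)+o(1)$. Moreover, if $H<\chi^-(\cR)$, then $\liminf_{N\to\infty}P_{es}>0$.
\end{theorem}

Appendix \ref{AppCount} contains the proof. The next lemma explains which channels can share a table, and shows that $\chi$ and $\chi^-$ differ only in a boundary case.

\begin{lemma}\label{LemHull}
Consider a nonempty set of sum-limited states with the same rate vector $\br$ and output distribution $\nu$. Let $I_{\min}$ be the minimum of $I$ over the closed convex hull of their channels. One pair weakly covers all of these states if and only if $I_{\min}\ge r_\Sigma$. If $I_{\min}>r_\Sigma$, one pair covers all of them.
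\end{lemma}

\begin{IEEEproof}
For channels $W$ with output distribution $\nu$,
\begin{equation}\label{Affine}
I(W)-D(W\|U)=\mathbb{E}_W\log\frac{U(Y|\bX)}{\nu(Y)}.
\end{equation}
The set on which (\ref{Affine}) is at least $r_\Sigma$ is closed and convex, and $I\ge r_\Sigma$ there. This proves necessity. Conversely, let $U$ attain $I_{\min}$. Since $I(W)$ is the divergence of $P_{\br}\times W$ from $P_{\br}\times\nu$, the Pythagorean inequality for divergence projections onto convex sets \cite[Theorem 2.2]{Cs} gives $I(W)\ge D(W\|U)+I_{\min}$ throughout the hull. Mixing $U$ with the uniform channel, with weight $\epsilon$, makes it positive and increases each divergence by at most $-\log(1-\epsilon)$.
\end{IEEEproof}

\begin{corollary}\label{CorFinite}
Let $\cR$ be a finite set of sum-limited states. Assume that $I_{\min}\ne r_\Sigma$ for each subset of $\cR$ to which Lemma \ref{LemHull} applies. The least value of $\limsup_{N\to\infty}P_{es}$ over all $H$-table receivers is
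\begin{equation}\label{Limit}
1-\min_{\nu:\,\cR_\nu\ne\emptyset}\ \min_{\pi\ \mathrm{on}\ \cR_\nu}p_H(\pi).
\end{equation}
It is zero if and only if $H\ge\chi(\cR)$.
\end{corollary}

\begin{IEEEproof}
The lower bound is Theorem \ref{ThCount}(b). By Lemma \ref{LemHull}, any subset of $\cR_\nu$ that is weakly covered by $H$ pairs is also covered by $H$ pairs. The minimax theorem for finite games therefore gives a random list of $H$ pairs that covers each state of $\cR_\nu$ with probability at least $\min_\pi p_H(\pi)$. The receiver identifies $\nu$ from the type of $\by$, draws such a list, and uses the decoding rule in Step I of Appendix \ref{AppCount}.
\end{IEEEproof}

For example, let $Y=X_1+\cdots+X_K+s$ modulo $J$, with uniform inputs, one rate vector, and an unknown offset $s$. Any $m$ offsets have $I_{\min}=\log(J/m)$. If $\log\frac{J}{m+1}<r_\Sigma<\log\frac Jm$, the limit (\ref{Limit}) is $\max\{0,1-Hm/J\}$. No form of bisection on $s$ is possible.

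Condition (\ref{SumLimited}) cannot simply be dropped, because a decoded user can act as a pilot. Let two users have uniform inputs $(A_k,B_k)\in\mathbb{Z}_J^2$, and let $Y=(A_1,B_1+s,B_2+s)$. Take $r_1<\log J$ and $\log(J/2)<r_2<\log J$. The margin is below $\log2$, while the divergences of two of these channels from any $U$ add up to at least $2\log 2$. Hence $\chi^-=J$. Yet two tables suffice. The first recovers the codeword of user 1 from $A_1$, which reveals $s$, and the second decodes user 2.

We next let the compound set contain all channels. Let $\cR^\delta$ be the set of states with margin at least $\delta$. Denote by $H(\delta)$ the least $H$ for which an $H$-table receiver with this operation region has $P_{es}\to0$.

\begin{theorem}\label{ThOrder}
Assume $d=(|\cX|^K-1)(|\cY|-1)\ge2$. There is a constant $C$, depending only on the alphabets, $K$ and the number of rate vectors, such that $H(\delta)\le C\delta^{-(d-1)/2}$ for $0<\delta\le1$. If some state with a strictly positive channel is sum-limited and has margin zero, then there is also $c>0$ such that $H(\delta)\ge c\,\delta^{-(d-1)/2}$ for all small $\delta$.
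\end{theorem}

The proof is in Appendix \ref{AppOrder}. Its lower bound holds even if only one user's message is wanted. Users that are treated as interference can be absorbed into the compound channel \cite[Lemma 1]{WL}. The upper bound then applies with $K$ equal to the number of decoded users, however many interferers there are.

\section{Error Exponent Penalty in Single-User Communication}

If the error probability only has to vanish, the transmitters can avoid the search by adding $o(N)$ pilot symbols. In this section we show that pilots do not have this effect on the error exponent.

We consider the conventional setting, with one user, one rate $r>0$, and a closed compound set $\cW$ of strictly positive channels, all in the operation region. The codewords are now independent and uniform over a type class. Its type $P_N$ converges to a strictly positive distribution $P$, which we use to compute $I$ and $D$. Let
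\begin{equation}\label{Er}
E_r(W)=\min_V\left\{D(V\|W)+[I(V)-r]^+\right\}=\max_{0\le\rho\le1}\min_V\left\{D(V\|W)+\rho(I(V)-r)\right\},
\end{equation}
and put $E_r=\min_{W\in\cW}E_r(W)$. We use two known facts about this ensemble. Maximum likelihood decoding on a known $W$ has exponent exactly $E_r(W)$ \cite{SMG}. Maximum mutual information decoding attains this exponent uniformly in $W$ \cite[Chapter 10]{CK}. An unrestricted receiver therefore has exponent $E_r$, whether or not it knows the channel.

Let $E_s(H)$ be the supremum of $\liminf_{N\to\infty}-\frac1N\log P_{es}$ over all $H$-table receivers. Define
\begin{equation}
\Delta(V)=\min_{W\in\cW}D(V\|W),\qquad\Omega(E)=\{(r,V):\Delta(V)\le E\}.
\end{equation}

\begin{theorem}\label{ThExponent}
In the setting of this section, for every $H\ge1$,
\begin{equation}
E_s(H)=\min\{E_r,\hat E_H\},\qquad\hat E_H=\sup\{E\ge0:\chi(\Omega(E))\le H\},
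\end{equation}
where the supremum of the empty set is zero.
\end{theorem}

The proof, in Appendix \ref{AppExponent}, shows that this exponent is approached by choosing all tables before the first call and asking for a list of bounded length from each.

We now allow the transmitter to use pilots. With {\em pilot fraction} $\alpha\in[0,1)$, all $\lfloor e^{Nr}\rfloor$ codewords begin with the same known sequence of length $\lfloor\alpha N\rfloor$. The remaining symbols are drawn as before, with composition tending to $P$.

\begin{theorem}\label{ThPenalty}
In the setting of this section, assume $d=(|\cX|-1)(|\cY|-1)\ge2$.

(a) Without pilots, $E_s(H)\ge E_r-CH^{-2/(d-1)}$, where $C$ depends only on the alphabets. If the sphere packing exponent $\min\{\Delta(V):I(V)\le r\}$ exceeds $E_r$, then $E_s(H)=E_r$ for some finite $H$.

(b) Let $W_0$ be strictly positive, with $E_r(W_0)>0$ and with the maximum in (\ref{Er}) attained at some $\rho_0\in(0,1)$. Thus $r$ lies between the critical rate and $I(W_0)$. Take a closed neighborhood of $W_0$ consisting of strictly positive channels, and let $\cW$ be the set of its members with $E_r(W)\ge E_r(W_0)$. There is $c>0$ such that, for every $H\ge1$ and every pilot fraction and pilot sequence, each $H$-table receiver has exponent at most $E_r-cH^{-2/(d-1)}$.
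\end{theorem}

The proof is in Appendix \ref{AppPenalty}.

\section{Conclusions}

We studied receivers that search for an unknown channel by calling a soft-input decoder for random codebooks. For sum-limited operation regions, the required number of hypotheses is a covering number, apart from a boundary case, and decoder feedback does not reduce it. For one user with constant composition codebooks and positive channels, the same covering number gives the exact error exponent. The lower bounds use the independence of the codewords and make no claim about structured codes. Superimposed training, and the exact count for regions that are not sum-limited, remain open.

\appendix

\subsection{Proof of Theorem \ref{ThCount}}\label{AppCount}

{\bf Step I:} Constructing a receiver

For a pair $(\br,U)$ with $U$ positive, and a proper user subset $\cS$, possibly empty, let $U_{\cS}$ be the channel from $\bX_{\cS}$ to $Y$ obtained by averaging the other inputs under $P_{\br}$. Define $W_{\cS}$ likewise. Put $\lambda_{\cS}=\log(U/U_{\cS})$ and
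\begin{equation}\label{Ell}
\ell_{\cS}(W)=\mathbb{E}_W\lambda_{\cS}(\bX,Y)=I(\bX_{\Sb};Y|\bX_{\cS})-D(W\|U)+D(W_{\cS}\|U_{\cS}).
\end{equation}
We say that $(\br,U)$ {\em serves} $(\br,W)$ if $\ell_{\cS}(W)>r(\Sb)$ for all such $\cS$. By (\ref{Ell}), covering implies serving. We prove part (a) under the weaker assumption that each $\cR_\nu$ is served by a list $L_\nu$ of at most $H$ pairs.

The functions $\ell_{\cS}$ are continuous and $\cR$ is compact. Hence there is $\gamma_\nu>0$ such that every state in $\cR$ with $\|P_{\br}W-\nu\|_1\le2\gamma_\nu$ is served by a pair in $L_\nu$ with slack at least $2\gamma_\nu$ in all inequalities. Finitely many of the open balls with center $\nu$ and radius $\gamma_\nu$ cover the output simplex. Let $\gamma$ be their smallest radius. The receiver picks one of these balls that contains the type of $\by$, and uses its list. If $(\br,W)\in\cR$ and the type of $\by$ is within $\gamma$ of $P_{\br}W$, this list has a pair $(\br,U)$ with
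\begin{equation}\label{Slack}
\ell_{\cS}(W)\ge r(\Sb)+2\gamma\quad\mbox{for all }\cS.
\end{equation}

For each pair in the list, the receiver makes one call with $q_i=\log U(y_i|\cdot)$ and zero bias. It outputs any answer whose codewords satisfy
\begin{equation}\label{Test}
\sum_{i=1}^N\lambda_{\cS}(\bx_i,y_i)>N\left(r(\Sb)+\gamma\right)
\end{equation}
for all $\cS$. If there is none, it reports a collision.

Fix a pair $(\br,U)$ from one of the finitely many lists. At most $e^{Nr(\Sb)}$ false message vectors with rates $\br$ agree with the transmitted messages and rates exactly on $\cS$. Their codewords outside $\cS$ are independent of $(\bx_{\cS},\by)$, so the exponential of the left side of (\ref{Test}) has mean one. By Markov's inequality and a union bound, with probability $1-O(e^{-N\gamma})$ no false vector satisfies (\ref{Test}) for its own agreement set, under any of these pairs. This holds in every state and bounds the probability of a wrong output.

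In a state of $\cR$, Hoeffding's inequality and (\ref{Slack}) show that the true vector satisfies (\ref{Test}) for a pair in the chosen list, except with exponentially small probability. A false vector with at least the same score in that call would satisfy (\ref{Test}) for its agreement set, since the terms $U_{\cS}$ are common to both. The call therefore returns the true vector. This proves (a).

{\bf Step II:} Replacing an adaptive receiver by half-spaces

In this step we assume only that the codewords are independent, and identically distributed within each class. Let $\by$ be a random output sequence. Let $\bx$ be a random $K$-tuple of input sequences, jointly distributed with $\by$ and associated with a rate vector $\br$. The pair $(\bx,\by)$ is independent of the codebooks. To {\em test} the receiver on $(\bx,\by)$, we choose uniform messages with rates $\br$, overwrite their codewords by $\bx$, and present $\by$.

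Let $\Pi_{\cD}$ be the ensemble distribution of the codewords of the users in $\cD$ at these rates. We call $\bx$ {\em hidden on} $\cD$ if, for some $\eta>0$,
\begin{equation}\label{Hidden}
\Pr\left\{p(\bx_{\cD}|\by)>e^{N(r(\cD)-\eta)}\,\Pi_{\cD}(\bx_{\cD})\right\}\to0.
\end{equation}
A {\em half-space} is a set of the form $\{\bx:q(\bx)\ge\tau\}$, with $q$ additive as in (\ref{Call}).

\begin{lemma}\label{LemBlind}
For each $H$-table receiver there is a random family $\cA$ of at most $H$ half-spaces, each labeled by a rate vector, with the following properties. The family is generated from $\by$ and independent randomness, without reference to $\bx$ or $\br$. Call $\bx$ {\em caught} if it lies in a member of $\cA$ with label $\br$.

(i) If $\bx$ is hidden on every nonempty proper subset, the test recovers the message and rate of user $k$ with probability at most $\Pr\{\bx\mbox{ is caught}\}+o(1)$.

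(ii) If $\bx$ is hidden on every nonempty subset, then $\Pr\{\bx\mbox{ is caught}\}\to0$.
\end{lemma}

\begin{IEEEproof}
We may assume that the receiver obeys its limits $T$ and $H$ for every sequence of answers. We may also assume that, before it outputs a message for user $k$, it looks up a vector containing that message in a call with $q=0$.

Mark one uniformly chosen message in every class of every user. Let $G_{\br}$ be the set of the $K$ marked messages with rates $\br$, and give them the codewords $\bx$. For a set $G$ of marked messages, define the {\em $G$-run} as the execution in which the decoder ignores every vector containing a marked message outside $G$. All runs use the same $\by$ and the same private randomness. The run that ignores nothing is the test. The $\emptyset$-run, which we call the {\em blind run}, does not involve $\bx$ or $\br$.

Let $G$ be nonempty, with at most one message per user. Let $B_G$ be the event that some answer in the $G$-run contains all of $G$, and let $M_G$ be the product of the sizes of the classes represented in $G$. If the codewords of $G$ were drawn from the ensemble independently of $\by$, the $G$-run would be independent of the positions of the marks in $G$. The probability of $B_G$ would then be at most $T/M_G$.

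Now let $\cD$ be the set of users represented in $G\cap G_{\br}$. The event $B_G$ depends on $\bx$ only through $\bx_{\cD}$. If $\cD$ is empty, $\Pr\{B_G\}\le T/M_G\to0$. If $\bx$ is hidden on $\cD$, a change of measure gives
\begin{equation}\label{BG}
\Pr\{B_G\}\le o(1)+e^{N(r(\cD)-\eta)}\,T/M_G\to0,
\end{equation}
because $M_G\ge2^{-K}e^{Nr(\cD)}$. Thus $\Pr\{B_G\}\to0$ for all $G\ne G_{\br}$ in case (i), and for all $G$ in case (ii).

All runs agree until the test first returns a vector containing a marked message. If $G$ is the set of marked messages in that vector, the $G$-run returns the same vector, so $B_G$ occurs.

For each table $(\br,q)$ used in the blind run, let $A(\br,q)$ be the set of codeword tuples that, if assigned to $G_{\br}$, would displace the blind answer in at least one call with this table. Membership depends only on the score $q(\cdot)$ and is monotone in it. Hence $A(\br,q)$ is a half-space. Let $\cA$ consist of those with $q\ne0$.

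If $\bx\in A(\br,q)$, the test cannot agree with the blind run throughout, so some $B_G$ occurs. This proves (ii), and the argument includes $q=0$. The set $A(\br,0)$ is either empty or the whole space. A tuple drawn from the ensemble independently of $\by$ is hidden on every nonempty subset. Hence $A(\br,0)$ is nonempty with probability $o(1)$.

In case (i), recovery for user $k$ requires an answer containing a marked message. Except with probability $o(1)$, the first such answer is $G_{\br}$ itself. Then $\bx\in A(\br,q)$ for the table of that call, and $q\ne0$ except with probability $o(1)$.
\end{IEEEproof}

{\bf Step III:} Exchanging symbols

Consider the finitely many states in the support of $\pi$. Draw $\by$ i.i.d.\ from $\nu$. For each state $(\br,W)$, draw a tuple symbol by symbol given $\by$, so that the tuple and $\by$ are i.i.d.\ with distribution $P_{\br}\times W$. Testing the receiver on this pair reproduces transmission in that state. By (\ref{SumLimited}) and the law of large numbers, each tuple is hidden on all nonempty proper subsets.

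Call a set $\cF$ of these states {\em bad} if they share a rate vector and the convex hull of their channels contains a channel with $I<r_\Sigma$. For each bad $\cF$, choose channels $W_0,\dots,W_{m-1}$ from it, with repetitions allowed, whose average $\bar W$ has $I(\bar W)<r_\Sigma$. Let $\bx^0,\dots,\bx^{m-1}$ be their tuples. With $\sigma_1,\dots,\sigma_N$ independent and uniform modulo $m$, define
\begin{equation}\label{Exchange}
\bz^j_i=\bx_i^{(j+\sigma_i)\bmod m},\qquad j=0,\dots,m-1.
\end{equation}
Each pair $(\bz^j,\by)$ is i.i.d.\ with distribution $P_{\br}\times\bar W$. Mutual information is convex in the channel, so $\bar W$ satisfies (\ref{SumLimited}). Therefore each $\bz^j$ is hidden on every nonempty subset. By Lemma \ref{LemBlind}(ii), with probability $1-o(1)$ none of these tuples is caught, for any bad $\cF$.

At each position, (\ref{Exchange}) only permutes the $m$ symbols. Hence every additive $q$ satisfies
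\begin{equation}
\sum_jq(\bz^j)=\sum_jq(\bx^j).
\end{equation}
A half-space that contains all the $\bx^j$ must therefore contain some $\bz^j$. It follows that, with probability $1-o(1)$, the states whose tuples are caught by any one member of $\cA$ form a set that is not bad. By Lemma \ref{LemHull}, one pair weakly covers each such set. The caught states then have total mass at most $p_H(\pi)$. Taking expectations and applying Lemma \ref{LemBlind}(i) proves the first assertion of (b).

{\bf Step IV:} Passing to a finite set of states

Suppose that every finite subset of $\cR_\nu$ is weakly covered by $H$ pairs. By compactness of the product space $\{1,\dots,H\}^{\cR_\nu}$, we can color $\cR_\nu$ with $H$ colors so that each color class has one rate vector and no finite bad subset. By continuity of $I$ and Lemma \ref{LemHull}, one pair weakly covers each class. Hence, if $H<\chi^-(\cR)$, some $\cR_\nu$ has a finite subset, say of size $n$, that $H$ pairs cannot weakly cover. The uniform distribution on it has $p_H\le1-1/n$, so $P_{es}\ge1/n-o(1)$.

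\subsection{Proof of Theorem \ref{ThOrder}}\label{AppOrder}

We also write $\nu$ for the channel whose output has distribution $\nu$ for every input.

{\bf Step I:} Covering the states with margin exactly $\delta$

Fix $\br$ and $\nu$. Identify a channel $V$ having output distribution $\nu$ with the matrix $Q=P_{\br}\times V$, whose row and column sums are fixed. Regard its entries as weights on the edges of the complete bipartite graph on $\cX^K$ and $\cY$. For any spanning tree, the $d$ entries outside the tree are affine coordinates for matrices with these sums. Changing one of them changes the tree entries on its cycle by the same amount, with alternating signs.

Fix an integer $t\ge1$, and attach the following labels to each $V$ with margin $\delta$. The first is a subset $\cS$ that attains the margin. The second is a spanning tree of maximum weight for $Q$. The third is the cell $(\lfloor t\sqrt{Q_e}\rfloor)_e\in\{0,\dots,t\}^d$, where $e$ runs over the edges outside the tree.

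We count the labels that occur. For fixed $\cS$ and a fixed tree, the channels with $I(\bX_{\Sb};Y|\bX_{\cS})\le r(\Sb)+\delta$ form a convex set in $\mathbb{R}^d$. Our $V$ is on its boundary, since this convex function vanishes at $\nu$ and so increases strictly beyond $V$ on the ray from $\nu$. Choose a nonzero outer normal $a$ at $V$, and signs $s_e\in\{\pm1\}$ with $s_ea_e\ge0$. No point $Q'$ of the set has $s_e(Q'_e-Q_e)>0$ for all $e$. Boundary points with the same sign vector $s$ thus occupy at most one cell on each grid line of direction $s$. There are at most $d(t+1)^{d-1}$ such lines. Hence $O(t^{d-1})$ labels occur, uniformly in $\br$, $\nu$ and $\delta$.

Choose one matrix $\hat Q$ for each label. Put $u=\hat Q+t^{-2}$ entrywise, and let $U$ be obtained by normalizing the rows of $u$. If $Q$ has the same label, then $|Q_e-\hat Q_e|\le3\sqrt{u_e}/t$ outside the tree. A tree edge $f$ on the cycle of $e$ has $\hat Q_f\ge\hat Q_e$, because the tree has maximum weight. Thus every edge $f$ satisfies $|Q_f-u_f|\le(3d+1)\sqrt{u_f}/t$. Consequently,
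\begin{equation}
D(V\|U)\le\sum_f\left(Q_f\log\frac{Q_f}{u_f}-Q_f+u_f\right)\le\sum_f\frac{(Q_f-u_f)^2}{u_f}\le\frac{|\cX|^K|\cY|(3d+1)^2}{t^2}.
\end{equation}
In the first inequality, the difference is the same nonnegative expression evaluated on the row sums. Taking $t$ of order $\delta^{-1/2}$ makes the bound less than $\delta$. So $O(\delta^{-(d-1)/2})$ pairs cover all these states.

{\bf Step II:} Serving the states with larger margin

Let $W$ have output distribution $\nu$ and margin at least $\delta$. Since $\nu$ has negative margin, some $V=\theta W+(1-\theta)\nu$ with $0<\theta\le1$ has margin exactly $\delta$. Take a pair that covers $V$. Each $\ell_{\cS}$ is affine, and $\ell_{\cS}(\nu)\le0$ by Jensen's inequality. Hence
\begin{equation}
\ell_{\cS}(W)\ge\ell_{\cS}(V)/\theta>r(\Sb).
\end{equation}
Summing over the rate vectors and applying Step I of Appendix \ref{AppCount} proves the upper bound. For $K=1$, the same argument applied to the affine function (\ref{Affine}) gives
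\begin{equation}\label{ChiBound}
\chi(\cR^\delta)\le C\delta^{-(d-1)/2}.
\end{equation}

{\bf Step III:} Constructing a packing

Let $(\br,V_0)$ be sum-limited with margin zero, where $V_0$ is positive and has output distribution $\nu$. Near $V_0$, the channels with this output distribution form an open set in a $d$-dimensional affine space. The function $I$ is smooth there. Its derivative at $V_0$ in the direction $V_0-\nu$ is at least $I(V_0)>0$, so $I$ can be taken as one of $d$ smooth local coordinates. A grid in the other $d-1$ coordinates gives, for all small $\delta$, channels $V_1,\dots,V_n$ in any fixed neighborhood of $V_0$ with
\begin{equation}\label{Packing}
n\ge c\,\delta^{-(d-1)/2},\qquad I(V_j)=r_\Sigma+\delta,\qquad\|Q_j-Q_l\|_1^2>8\delta\quad(j\ne l),
\end{equation}
where $Q_j=P_{\br}\times V_j$. For a small neighborhood, all these states are sum-limited. If $\bar V$ is the midpoint of $V_j$ and $V_l$, Pinsker's inequality gives
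\begin{equation}
I(\bar V)=r_\Sigma+\delta-\tfrac12D(V_j\|\bar V)-\tfrac12D(V_l\|\bar V)\le r_\Sigma+\delta-\tfrac18\|Q_j-Q_l\|_1^2<r_\Sigma.
\end{equation}
Any two of the states thus form a bad set. The uniform distribution on them has $p_H\le H/n$, and Theorem \ref{ThCount}(b) gives $H(\delta)\ge n$.

\subsection{Proof of Theorem \ref{ThExponent}}\label{AppExponent}

Let $e^{-\beta}>0$ be the smallest transition probability of any channel in $\cW$.

{\bf Step I:} Lower-bounding $E_s(H)$

Take $0<E<\hat E_H$, and select lists for the closed region $\Omega(E)$ as in Step I of Appendix \ref{AppCount}. Let $P_N\times V$ be the joint type of the transmitted codeword and $\by$. Except with probability $e^{-N(E-o(1))}$, uniformly over $\cW$, we have $\Delta(V)\le E$. For large $N$, (\ref{Slack}) then shows that the transmitted codeword satisfies (\ref{Test}), with $\cS=\emptyset$, for some $U$ in the selected list.

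The distribution of a false codeword is at most $e^{o(N)}$ times the i.i.d.\ distribution with marginal $P$. Given $\by$, the false codewords therefore satisfy (\ref{Test}) independently, each with probability at most $e^{-N(r+\gamma-o(1))}$. The probability that $L$ or more do so is at most $e^{-NL(\gamma-o(1))}$. Fix an integer $L\ge E/\gamma$. The receiver obtains the best $L$ codewords for each of its tables, and outputs the one among them with the largest empirical mutual information. It errs only if the true codeword is missing from these lists or the full maximum mutual information decoder errs, with ties counted as errors. Its exponent is at least $\min\{E,E_r\}$.

{\bf Step II:} Removing the boundary case

We know that $E_s(H)\le E_r$. It remains to prove $E_s(H)\le E$ for each $E>\hat E_H$. Choose $E'\in(\hat E_H,E)$, so that $\chi(\Omega(E'))>H$. We claim that $\chi^-(\Omega(E))>H$.

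Choose $\epsilon\in(0,1)$ with $E'+\epsilon\beta\le E$. If $\Delta(V)\le E'$ and $PV=\nu$, then $V'=(1-\epsilon)V+\epsilon\nu$ has $\Delta(V')\le E$, by convexity of divergence. Suppose that $(r,U)$ weakly covers $(r,V')$. The function (\ref{Affine}) is affine and is nonpositive at $\nu$, so
\begin{equation}
I(V)-D(V\|U)\ge r/(1-\epsilon).
\end{equation}
After a small mixture with the uniform channel, $U$ covers all such $V$. A weak covering of $\Omega(E)$ by lists of length $H$ would thus contradict $\chi(\Omega(E'))>H$, which proves the claim.

By Step IV of Appendix \ref{AppCount}, there are $V_1,\dots,V_n$, with a common output distribution and with $\Delta(V_j)\le E$, such that every partition of them into $H$ sets includes a bad set.

{\bf Step III:} Exchanging symbols within a type class

For each bad subset choose a list of channels as in Step III of Appendix \ref{AppCount}. By repeating entries, give all these lists the same length $m$. Put $N_a=\lfloor NP_N(a)/m\rfloor$ for $a\in\cX$. Choose one output sequence and $n$ input sequences, all of length $\sum_aN_a$, such that each input sequence has $N_a$ occurrences of $a$ and the $j$th joint type tends to $P\times V_j$. This can be done by rounding the conditional types and then correcting $o(N)$ input symbols.

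Repeat every position $m$ times in succession. Append the same tail of bounded length to all input sequences so that they have length $N$ and type $P_N$, and extend the output sequence arbitrarily. Form the sequences (\ref{Exchange}) with $\sigma_i=i\bmod m$. Each has type exactly $P_N$. Its joint type with the output tends to $P\times\bar V$, where $\bar V$ is the average of the corresponding list. Finally, apply one uniformly random permutation of the positions to all sequences.

Given $\by$, each exchanged sequence is uniform on its conditional type class. Its likelihood ratio with respect to the ensemble is $e^{N(I(\bar V)+o(1))}$. Since $I(\bar V)<r$, it is hidden. As before, with probability $1-o(1)$ no member of $\cA$ catches a bad set, and so at least one of the $n$ input sequences is not caught. By Lemma \ref{LemBlind}(i), whose hypothesis is empty for $K=1$, the error probabilities of the $n$ tests add up to at least $1-o(1)$.

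The $j$th test is exactly transmission conditioned on the $j$th joint type. Under a channel attaining $\Delta(V_j)$, this type has probability $e^{-N(\Delta(V_j)+o(1))}$. Hence $P_{es}\ge e^{-N(E+o(1))}$.

\subsection{Proof of Theorem \ref{ThPenalty}}\label{AppPenalty}

By (\ref{Er}), $\Delta(V)\le E_r-\delta$ implies $I(V)\ge r+\delta$. So $\Omega(E_r-\delta)\subseteq\cR^\delta$, and (\ref{ChiBound}) together with Theorem \ref{ThExponent} gives the first claim of (a) for large $H$. Enlarging $C$ handles the remaining $H$, since $E_r\le\log|\cX|$. Under the sphere packing condition, $I>r$ on the compact set $\Omega(E_r)$. This set then lies in some $\cR^\delta$, which gives the second claim. We turn to (b), where $E_r=E_r(W_0)$.

{\bf Step I:} Constructing channels with a prescribed dominant type

Let $V_0$ be the unique minimizer of the strictly convex function $D(V\|W_0)+\rho_0I(V)$. It is positive, since the divergence has slope $-\infty$ at a zero entry and $I$ is convex. Since $\rho_0$ is an interior maximizer in (\ref{Er}), differentiation in $\rho$ gives $I(V_0)=r$. Hence $D(V_0\|W_0)=E_r$. Put $\nu=PV_0$. For positive $V$ with $PV=\nu$, define
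\begin{equation}
W_{V,\rho}(y|x)=\frac{V(y|x)^{1+\rho}\,\nu(y)^{-\rho}}{\sum_{y'}V(y'|x)^{1+\rho}\,\nu(y')^{-\rho}}.
\end{equation}
The stationarity condition says that $V$ minimizes the convex function $D(\cdot\|W)+\rho I(\cdot)$ if and only if $W=W_{V,\rho}$. In particular, $W_0=W_{V_0,\rho_0}$. For $0\le\rho\le1$ it also follows that
\begin{equation}
E_r(W_{V,\rho})\ge F(V,\rho),\qquad\mbox{where }F(V,\rho)=D(V\|W_{V,\rho})+\rho(I(V)-r).
\end{equation}
The function $F(V_0,\cdot)$ is convex, being an average of log moment generating functions plus a linear term. It vanishes at $0$ and equals $E_r>0$ at $\rho_0$, so its derivative at $\rho_0$ is positive. The implicit function theorem gives a continuous $\rho(V)$ near $V_0$, with $\rho(V_0)=\rho_0$ and $F(V,\rho(V))=E_r$. For $V$ close enough to $V_0$, we have $\rho_0/2\le\rho(V)\le1$ and $W_{V,\rho(V)}\in\cW$. If also $I(V)=r+\delta$ with $\delta>0$, then
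\begin{equation}\label{DeltaBound}
\Delta(V)\le E_r-\rho_0\delta/2.
\end{equation}

{\bf Step II:} Accounting for the pilots

Let $\delta=c_1H^{-2/(d-1)}$, with $c_1$ small enough that (\ref{Packing}) supplies more than $H$ channels in this neighborhood of $V_0$. Any two of them form a bad set. Apply Step III of Appendix \ref{AppExponent} to the data positions, and fix the pilot outputs to one arbitrary sequence. Lemma \ref{LemBlind} applies to the ensemble with pilots. The exchanged sequences remain hidden, since $(1-\alpha)I(\bar V)<r$. The fixed pilot outputs have probability at least $e^{-N\alpha\beta}$ under every channel in $\cW$. By (\ref{DeltaBound}), the exponent $E$ of any $H$-table receiver satisfies
\begin{equation}\label{First}
E_r-E\ge\rho_0\delta/2-\alpha\beta.
\end{equation}

Next apply the same step to the single channel $V=(1-\epsilon)V_0+\epsilon\nu$. It has $I(V)<r$, so it forms a bad set by itself. This time let the pilot outputs have their actual distribution under $W_0$. We obtain $E\le(1-\alpha)D(V\|W_0)$, and letting $\epsilon\to0$ gives
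\begin{equation}\label{Second}
E_r-E\ge\alpha E_r.
\end{equation}
Adding $\beta/E_r$ times (\ref{Second}) to (\ref{First}) eliminates $\alpha$ and yields
\begin{equation}
E_r-E\ge\frac{\rho_0E_r}{2(E_r+\beta)}\,c_1H^{-2/(d-1)}.
\end{equation}
This proves (b).

\begin{thebibliography}{15}

\bibitem{LE}
J. Luo and A. Ephremides, {\em A New Approach to Random Access: Reliable Communication and Reliable Collision Detection,} IEEE Trans. Inform. Theory, Vol. 58, pp. 989--1002, 2012.

\bibitem{WL}
Z. Wang and J. Luo, {\em Channel Coding in Random Access Communication over Compound Channels,} arXiv:1110.1891, 2011.

\bibitem{CK}
I. Csisz\'ar and J. K\"orner, {\em Information Theory: Coding Theorems for Discrete Memoryless Systems,} 2nd Ed., Cambridge University Press, 2011.

\bibitem{FL}
M. Feder and A. Lapidoth, {\em Universal Decoding for Channels with Memory,} IEEE Trans. Inform. Theory, Vol. 44, pp. 1726--1745, 1998.

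\bibitem{EF}
N. Elkayam and M. Feder, {\em Universal Decoding via the Pairwise Error Probability,} arXiv:2609.27887, 2026.

\bibitem{CN}
I. Csisz\'ar and P. Narayan, {\em Channel Capacity for a Given Decoding Metric,} IEEE Trans. Inform. Theory, Vol. 41, pp. 35--43, 1995.

\bibitem{AZ}
E. Abbe and L. Zheng, {\em Linear Universal Decoding for Compound Channels: a Local to Global Geometric Approach,} arXiv:0809.5217, 2008.

\bibitem{AP}
E. Abbe and R. Pulikkoonattu, {\em Universal A Posteriori Metrics Game,} arXiv:1004.4815, 2010.

\bibitem{Lap}
A. Lapidoth, {\em Mismatched Decoding and the Multiple-Access Channel,} IEEE Trans. Inform. Theory, Vol. 42, pp. 1439--1452, 1996.

\bibitem{Herzet}
C. Herzet et al., {\em Code-Aided Turbo Synchronization,} Proc. IEEE, Vol. 95, pp. 1255--1271, 2007.

\bibitem{Dudley}
R. Dudley, {\em Metric Entropy of Some Classes of Sets with Differentiable Boundaries,} J. Approx. Theory, Vol. 10, pp. 227--236, 1974.

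\bibitem{PSS}
M. Peleg, A. Sanderovich, and S. Shamai, {\em On Extrinsic Information of Good Binary Codes Operating over Gaussian Channels,} European Trans. Telecommun., Vol. 18, pp. 133--139, 2007.

\bibitem{VH}
S. Verd\'u and T. S. Han, {\em A General Formula for Channel Capacity,} IEEE Trans. Inform. Theory, Vol. 40, pp. 1147--1157, 1994.

\bibitem{Cs}
I. Csisz\'ar, {\em I-Divergence Geometry of Probability Distributions and Minimization Problems,} Ann. Probab., Vol. 3, pp. 146--158, 1975.

\bibitem{SMG}
J. Scarlett, A. Martinez, and A. Guill\'en i F\`abregas, {\em Mismatched Decoding: Error Exponents, Second-Order Rates and Saddlepoint Approximations,} IEEE Trans. Inform. Theory, Vol. 60, pp. 2647--2666, 2014.

\end{thebibliography}

\end{document}
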